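# Trading Memory for Regret in Adaptive Online PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online PCA when the learner keeps only $S$ bits between rounds and the adversary reacts to its past plays. In each round, the learner picks a $k$-dimensional subspace of $\mathbb R^n$ and earns the variance of a gain matrix on that subspace. Against an *oblivious* adversary, memory linear in $n$ was recently shown to suffice for nearly optimal regret.

We show that against an *adaptive* adversary, linear memory forces linear regret. We also determine, up to logarithmic factors, the memory needed for average regret $\varepsilon$ in both standard versions of the problem. It is $\min\{nk/\varepsilon,\,n^2\}$ for rank-one gains, and $\min\{nk/\varepsilon^2,\,n^2\}$ for gains of bounded spectral norm. For gains of trace $r\ge k$, it is again $nk/\varepsilon$, independently of $r$, once $n$ exceeds a polynomial in $r/\varepsilon$. The lower bounds hold for all randomized learners, with no limit on computation.

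## 1 Introduction

Consider the following repeated game. In round $t=1,\dots,T$, a learner chooses an orthogonal projector $P_t$ of rank $k$ on $\mathbb R^n$. At the same time, an adversary chooses a symmetric gain matrix from

$$\mathcal A_r:=\{A:\ 0\preceq A\preceq I,\ \operatorname{Tr}A\le r\}.$$

The learner earns $\langle A_t,P_t\rangle$ and observes $A_t$. It aims to minimize the regret

$$\mathrm{Reg}_T:=\max_{P}\sum_{t=1}^T\langle A_t,P\rangle-\sum_{t=1}^T\langle A_t,P_t\rangle, \tag{1}$$

where $P$ ranges over rank-$k$ projectors. Two cases are standard [1, 2]. Classical online PCA has $A_t=x_tx_t^\top$ with $\|x_t\|\le1$, so $r=1$. The *dense* case, which includes online eigenvector learning, has $r=n$.

Regret of order $\sqrt T$ is attainable in both cases, by algorithms that store an $n\times n$ matrix. A single play takes only $nk$ numbers to describe. Garber [6] drew attention to this gap, and a recent algorithm [8] closes it for gain sequences that are fixed in advance.

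The quadratic-memory algorithms also work when $A_t$ depends on $P_1,\dots,P_{t-1}$. This property is needed whenever the learner faces another algorithm, as in saddle-point solvers for semi-definite programs [5]. It has remained open whether linear memory suffices in this setting and, if not, how much is required.

**Overview of the results.** Write the memory as $S=m\cdot nk$ bits. Let $\ell:=\min\{k,r\}$, which is the largest possible gain in one round.

* *(i) Lower bounds.* As long as $S$ is below a constant times $n^2$, every learner suffers regret $\Omega(\ell T/m)$. For dense gains, it suffers $\Omega(kT/\sqrt m)$. Both bounds hold for arbitrarily long horizons. The adversary is efficient and does not need to know the learner's algorithm.
* *(ii) Matching algorithms.* For rank-one gains, we obtain regret $\sqrt{kT}+T/m+1$ from a single $n\times km$ factor. For dense gains, we obtain $\widetilde O(kT/\sqrt m)$ from $m$ factors of size $n\times k$.
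* *(iii) Independence of the rank.* In high dimension, the faster rate $\widetilde O(kT/m)$ holds for every $r\ge k$, even when the learner's memory cannot hold one gain matrix.

The lower bounds rest on one observation. The adversary can remove recently played directions from the gain, at little cost to the best fixed subspace. To keep earning, the learner must then produce $k$ *new* good directions in every round, and each one carries $\Omega(n)$ bits of information about the source of the gains. We bound the rate at which a small memory can supply that information.

**Roadmap.** Section 2 fixes the model. Section 3 describes the algorithms, and Section 4 states the theorems. Sections 5 and 6 prove the lower and upper bounds, and Section 7 discusses earlier work. Auxiliary proofs are in the appendices.

## 2 Preliminaries

**Notation.** We write $\langle A,B\rangle=\operatorname{Tr}(A^\top B)$, and $\|\cdot\|$, $\|\cdot\|_F$ for the spectral and Frobenius norms. Logarithms are natural, and $\mathrm I(\cdot\,;\cdot)$ is mutual information. The parameters $k,r\le n$ are positive integers. Let

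$$\mathcal K:=\{X:\ 0\preceq X\preceq I,\ \operatorname{Tr}X\le k\}.$$

Every $X\in\mathcal K$ of trace $k$ is the mean of a random rank-$k$ projector [1]. Hence every $X\in\mathcal K$ is dominated by such a mean. To *play $X$* means to draw a projector $P$ with $\mathbb E P\succeq X$. For the same reason, the maximum in (1) may be taken over $\mathcal K$.

**Assumptions.** Only the state carried between rounds counts as memory.

**Definition 2.1.** An *$S$-bit learner* has states $M_t\in\{0,1\}^S$ and acts by

$$P_t=f_t(M_t,\xi),\qquad M_{t+1}=g_t(M_t,A_t,\xi).$$

Here $f_t,g_t$ are arbitrary measurable maps, and $\xi$ is a private random tape.

Our lower bounds allow the tape to be reread at no cost. Our algorithms use only fresh coins, and count any randomness they keep as part of the state.

**Definition 2.2.** An *adaptive adversary* chooses $A_t$ as a function of $P_1,\dots,P_{t-1}$ and its own coins. It sees neither $P_t$ nor the learner's state. An *oblivious adversary* fixes the whole sequence in advance.

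## 3 Learning with factored iterates

Each algorithm takes an integer memory parameter $m\ge1$.

**Algorithm 1: gradient ascent with shrinkage.** Let $\mathrm{clip}(\cdot)$ truncate the eigenvalues of a symmetric matrix to $[0,1]$. Set $X_1=0$ and $\eta=\sqrt{k/(rT)}$. In round $t$:

1. Play $X_t$.
2. Form $Y_t=X_t+\eta A_t$, with eigenvalues $y_1\ge y_2\ge\cdots$. Put $y_i=0$ for $i>n$.
3. Find the least $\lambda_t\ge y_{km+1}$ with $\operatorname{Tr}\mathrm{clip}(Y_t-\lambda_tI)\le k$.
4. Store $X_{t+1}=\mathrm{clip}(Y_t-\lambda_tI)$ as $UU^\top$, where $U$ has $\min\{km,n\}$ columns.

One shift of the spectrum thus performs both the projection step of gradient ascent and the shrinkage step of Frequent Directions [9].

The other two algorithms call a learner for oblivious adversaries.

**Lemma 3.1.** *For all $d\ge k$ and $N\ge1$, there is a learner $\mathcal O(d,N)$ on $\mathbb R^d$ with $O(dk\log(2dN))$ bits, whose expected regret on every fixed sequence of $N$ gains $0\preceq A_t\preceq I$ is $O\big(k\sqrt{N\log(2dN)}\big)$.*

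Linear-memory learning against oblivious adversaries is due to [8]. We need a bound in bits, so Appendix B gives a proof that accounts for rounding.

**Algorithm 2: disposable copies.** Divide time into epochs of $m$ rounds. In each epoch, run $m$ independent copies of $\mathcal O(n,m)$ on the observed gains. In the $t$-th round of the epoch, play the output of copy $t$ and discard that copy.

**Algorithm 3: one power step from a sketch.** Here $r\ge k$. Set $N=m^3$ and $d=2r^2m^{15}$. Divide time into epochs of $N$ rounds, and each epoch into $m^2$ blocks of $m$ rounds. We again use one independent copy for each round of an epoch. A copy works as follows.

1. Draw $\Phi\in\{\pm d^{-1/2}\}^{d\times n}$ with uniform, 4-wise independent signs.
2. Run $\mathcal O(d,m^2)$, one step per block. Its gain is the sum of $\Phi A_t\Phi^\top$ over the block, divided by $2m$ and clipped.
3. At the start of a block, let $V\in\mathbb R^{d\times k}$ be an orthonormal basis of the subspace that $\mathcal O$ plays. Set an $n\times k$ *register* $R$ to zero.
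4. In each round of the block, output a rank-$k$ projector whose range contains that of $R$. Then update $R\leftarrow R+A_t\Phi^\top V$.

Copy $t$ needs its register only during the block that contains round $t$. So although an epoch has $m^3$ copies, at most $m$ registers are stored at any time.

## 4 The memory–regret tradeoff

### 4.1 Lower bounds

In the next two theorems, $c,C>0$ are absolute constants, which we have not optimized. We assume

$$1\le m\le cn/k,\qquad T\ge Cm, \tag{A}$$

where $m$ need not be an integer.

**Theorem 4.1 (Low-rank gains).** *Under (A), there is an adaptive adversary with gains in $\mathcal A_r$ of rank at most $\ell$, against which every learner with at most $mnk$ bits has*

$$\mathbb E\,\mathrm{Reg}_T\ \ge\ c\,\frac{\ell T}{m}.$$

For $r=1$, the gains have the classical form $x_tx_t^\top$. In particular, $O(nk)$ bits do not suffice for sublinear regret in classical online PCA.

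**Theorem 4.2 (Dense gains).** *Under (A), there is an adaptive adversary with gains in $\mathcal A_n$, against which every learner with at most $mnk$ bits has*

$$\mathbb E\,\mathrm{Reg}_T\ \ge\ c\,\frac{kT}{\sqrt m}.$$

**Remark 1.** Both theorems also cover learners that announce a matrix $X_t\in\mathcal K$ and earn $\langle A_t,X_t\rangle$. The adversary can draw $P_t$ from $X_t$ itself. If such a learner is deterministic, fixing the adversary's coins gives a single bad sequence. Thus randomization is necessary for linear memory even in the oblivious setting.

### 4.2 Upper bounds

**Theorem 4.3.** *The following hold against every adaptive adversary with gains in $\mathcal A_r$.*

*(a) Algorithm 1 uses $O(n\min\{km,n\}\log(2nT))$ bits, and*
$$\mathbb E\,\mathrm{Reg}_T\le\sqrt{krT}+\frac{rT}{m}+1 .$$

*(b) Algorithm 2 uses $O(nkm\log(2nm))$ bits. For $T\ge m$,*
$$\mathbb E\,\mathrm{Reg}_T=O\Big(kT\sqrt{\log(2nm)/m}\Big).$$

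*(c) For $r\ge k$, Algorithm 3 uses $O\big((nkm+(rm)^{O(1)})\log(2nm)\big)$ bits. For $T\ge m^3$,*
$$\mathbb E\,\mathrm{Reg}_T=O\big(kT\log(2rm)/m\big).$$

To compare the two sides, let $S_r(\varepsilon)$ be the least $S$ with the following property. For all large $T$, some $S$-bit learner has $\mathbb E\,\mathrm{Reg}_T\le\varepsilon\ell T$ against every adaptive adversary with gains in $\mathcal A_r$.

**Corollary 4.4 (Memory complexity).** *There are absolute constants $c_0,C_0>0$ such that, for $k\le c_0n$ and $\varepsilon\le c_0$,*

$$S_r(\varepsilon)=\begin{cases}\widetilde\Theta\big(\min\{nk/\varepsilon,\ n^2\}\big)& r\le k,\\ \widetilde\Theta\big(nk/\varepsilon\big)& r\ge k\ \text{ and }\ (r/\varepsilon)^{C_0}\le n,\\ \widetilde\Theta\big(\min\{nk/\varepsilon^2,\ n^2\}\big)& r=n.\end{cases}$$

*The upper bounds hide powers of $\log(n/\varepsilon)$. The lower bounds hide only constants.*

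*Proof.* For the lower bounds, apply Theorem 4.1 with $m=\min\{c/(2\varepsilon),\,cn/k\}$, and Theorem 4.2 with $m=\min\{c^2/(4\varepsilon^2),\,cn/k\}$.

For $r\le k$, run Algorithm 1 with $m=\lceil3/\varepsilon\rceil$ and restart it every $\lceil9k/\varepsilon^2\rceil$ rounds. Taking both parameters to be large polynomials in $n/\varepsilon$ gives the bound $\widetilde O(n^2)$ for every $r$. The remaining upper bounds are part (c) with $m=\Theta(\log(r/\varepsilon)/\varepsilon)$, and part (b) with $m=\Theta(\log(n/\varepsilon)/\varepsilon^2)$. ∎

**Remark 2.** With unlimited memory, the minimax regret of classical online PCA is $\Theta(\sqrt{kT})$ for $k\le n/2$ and $T\ge k$ [2]. By Theorem 4.1, attaining this order requires $\Omega(n\min\{\sqrt{kT},n\})$ bits, once $T/k$ and $n/k$ exceed a constant. Algorithm 1 with $m=\lceil\sqrt{T/k}\rceil$ matches this up to one logarithm.

## 5 Proofs of the lower bounds

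### 5.1 Common ingredients

The adversary's strategy will not depend on the learner. We may therefore condition on $\xi$ and assume that the learner is deterministic.

Divide time into *windows* of $\tau=\Theta(m)$ rounds. By (A), the complete windows cover at least $T/2$ rounds. In the remaining rounds, the adversary plays $A_t=0$.

Let $E_t$ be the sum of the ranges of the plays made before round $t$ *in the same window*. Let $\Pi_t$ be the projector onto $E_t^\perp$. The adversary will draw a matrix $B_t$ and replace it by $\Pi_tB_t\Pi_t$. Since

$$\langle\Pi_tB_t\Pi_t,P_t\rangle=\langle B_t,Q_t\rangle,\qquad Q_t:=\Pi_tP_t\Pi_t,$$

the learner in effect plays $Q_t$.

**Lemma 5.1 (Erasure).** *Let $Q$ be the sum of $Q_t$ over one window. Then $0\preceq Q\preceq I$ and $\operatorname{Tr}Q\le k\tau$. Moreover, every symmetric $G$ satisfies*

$$\langle\Pi_tG\Pi_t,G\rangle\ \ge\ \|G\|_F^2-2k\tau\|G\|^2. \tag{2}$$

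*Proof.* We have $0\preceq Q_t\preceq I$ and $\operatorname{Tr}Q_t\le k$. The range of $Q_t$ lies in $(E_t+\operatorname{range}P_t)\cap E_t^\perp$. Within a window these subspaces are mutually orthogonal, which proves the first claim.

The left side of (2) equals $\|\Pi_tG\Pi_t\|_F^2$, which is at least $\|G\|_F^2-2\|(I-\Pi_t)G\|_F^2$. Finally, $I-\Pi_t$ has rank at most $k\tau$. ∎

The next lemma collects standard estimates, proved in Appendix A. Throughout this section, $\kappa:=10$.

**Lemma 5.2.** *Let $W$ be any random variable with finitely many values.*

*(a) If $h$ is a uniform sign vector, then $\mathbb E\|\mathbb E[h\mid W]\|^2\le2\,\mathrm I(h;W)$.*

*(b) Let $H$ be a uniform $n\times K$ sign matrix. Let $Q$ be a function of $W$ with $0\preceq Q\preceq I$ and $\operatorname{Tr}Q\le q$. Then $\mathbb E\langle HH^\top,Q\rangle\le4\,\mathrm I(H;W)+2Kq$.*

*(c) Let $Z$ be a uniform $n\times K$ sign matrix with $K\le n$, or a uniform symmetric $n\times n$ sign matrix with zero diagonal. Then $\mathbb P(\|Z\|>\kappa\sqrt n)\le e^{-n}$.*

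A *$\gamma$-copy* of a sign vector flips each coordinate independently with probability $(1-\gamma)/2$. The flips are independent of everything drawn before.

### 5.2 Proof of the $1/m$ bound (Theorem 4.1)

Set $\gamma=1/10$ and $\tau=\lceil m/\gamma^2\rceil$. Let $K=J\ell$ be the least multiple of $\ell$ with $K\ge4\kappa^4k\tau$. Then $K=O(km)$, so (A) with $c$ small gives $K\le\gamma^4n$.

The adversary draws a uniform $n\times K$ sign matrix $H$ once, and splits it into blocks $H_1,\dots,H_J$ of $\ell$ columns. In round $t$, it draws a uniform index $j_t$ and a $\gamma$-copy $Z_t$ of $H_{j_t}$. It then plays

$$A_t=\Pi_tB_t\Pi_t,\qquad B_t=\frac{Z_tZ_t^\top}{\kappa^2n}\,\mathbf 1\{\|Z_t\|\le\kappa\sqrt n\}.$$

Thus $0\preceq A_t\preceq I$ and $\operatorname{rank}A_t\le\ell\le r$. Given $H$, the matrix $Z_t$ is independent of $(\Pi_t,P_t)$, and

$$\mathbb E[Z_tZ_t^\top\mid H]=\frac{\gamma^2}{J}HH^\top+(1-\gamma^2)\,\ell\, I. \tag{3}$$

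We measure gains in units of $g:=\gamma^2k/(\kappa^2J)=\Theta(\ell/m)$.

*Step I: The information available in a window.* Let $W$ consist of the learner's state at the start of a window and all pairs $(j_t,Z_t)$ drawn in it. By induction on $t$, every play in the window is a function of $W$.

The pairs are independent given $H$. One noisy sign carries at most $\gamma^2$ nats, because relative entropy is at most the $\chi^2$-divergence. The initial state adds at most $mnk$. Therefore

$$\mathrm I(H;W)\le\tau n\ell\gamma^2+mnk\le2\gamma^2nk\tau .$$

*Step II: Bounding the learner's gain.* Lemmas 5.1 and 5.2(b) give

$$\mathbb E\langle HH^\top,Q\rangle\le(8\gamma^2n+2K)k\tau.$$

By (3), the learner's expected gain in the window is at most

$$\frac1{\kappa^2n}\Big[\frac{\gamma^2}{J}(8\gamma^2n+2K)k\tau+\ell k\tau\Big]
=g\tau\Big[8\gamma^2+\frac{2K}{n}+\frac{K}{\gamma^2n}\Big]\le10\gamma^2g\tau .$$

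*Step III: Bounding the comparator's gain.* Let $\mathcal E$ be the event $\|H\|\le\kappa\sqrt n$. Put $X=kHH^\top/(nK)$ on $\mathcal E$, and $X=0$ otherwise. Since $K\ge\kappa^2k$, we have $X\in\mathcal K$. The same $X$ serves for all windows.

The diagonal of $H^\top H$ shows that $\|HH^\top\|_F^2\ge Kn^2$. On $\mathcal E$, inequality (2) then yields

$$\langle\Pi_tHH^\top\Pi_t,HH^\top\rangle\ge Kn^2-2k\tau\kappa^4n^2\ge Kn^2/2 .$$

Marginally, $Z_t$ is a uniform sign matrix with $\|Z_t\|_F^2=n\ell$. So the indicator in $B_t$ lowers $\mathbb E\langle A_t,X\rangle$ by at most

$$\ell e^{-n}/\kappa^2=gKe^{-n}/(\gamma^2k)\le\gamma^2g.$$

Using (3), we get $\mathbb E\langle A_t,X\rangle\ge\tfrac12(1-e^{-n})g-\gamma^2g$.

Together with Step II, the comparator leads by at least $g\tau/4$ in expectation in each window. Hence $\mathbb E\,\mathrm{Reg}_T\ge gT/8=\Omega(\ell T/m)$. ∎

### 5.3 Proof of the $1/\sqrt m$ bound (Theorem 4.2)

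A dense gain can carry far more than $nk$ bits, so Step I above is no longer enough. We use instead that a message about a noisy copy mostly describes the noise.

The next lemma makes this precise, even when the sender already has arbitrary side information. Up to the constant, it is a case of the symmetric strong data-processing inequality [16, 17]. Appendix A gives a direct proof.

**Lemma 5.3.** *Let $h$ be a uniform sign vector, and let $W$ be any finitely valued random variable. Let $z$ be a $\gamma$-copy of $h$, with $\gamma\le1/2$ and flips independent of $(h,W)$. If $M$ is an $S$-bit function of $(W,z)$, then*

$$\mathrm I(h;M\mid W)\le6\gamma^2\big(\mathrm I(h;W)+S\big).$$

Set $\tau=\lceil1536\kappa^2m\rceil$, $\gamma=(6\tau)^{-1/2}$ and $S=mnk$. By (A), we may assume $n\ge8\kappa^2k\tau$.

The adversary draws a uniform symmetric sign matrix $H$ with zero diagonal. In round $t$, it forms a symmetric matrix $Z_t$, also with zero diagonal, whose upper triangle is a $\gamma$-copy of that of $H$. It then plays

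$$A_t=\tfrac12(I+\Pi_tB_t\Pi_t),\qquad B_t=\frac{Z_t}{\kappa\sqrt n}\,\mathbf 1\{\|Z_t\|\le\kappa\sqrt n\}.$$

Thus $0\preceq A_t\preceq I$, and the conditional mean of $Z_t$ given $H$ and the past is $\gamma H$.

*Step I: The information available in a window.* Let $W_s$ list the learner's first $s$ states in a window, and put $\mathrm I_s=\mathrm I(H;W_s)$. Then $\mathrm I_1\le S$.

If $t$ is the $s$-th round of the window, then $W_s$ determines $\Pi_t$. The next state is therefore a function of $(W_s,Z_t)$. Lemma 5.3 gives

$$\mathrm I_{s+1}+S\le(1+1/\tau)(\mathrm I_s+S).$$

It follows that $\mathrm I_\tau\le2eS\le6S$.

*Step II: Bounding the learner's gain.* The matrix $Q$ is a function of $W_\tau$, and $\|Q\|_F^2\le k\tau$ by Lemma 5.1. Lemma 5.2(a), applied to the upper triangle, gives $\mathbb E\|\mathbb E[H\mid W_\tau]\|_F^2\le24S$. Summing over the window and using Cauchy–Schwarz,

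$$\mathbb E\sum_t\langle Z_t,Q_t\rangle=\gamma\,\mathbb E\big\langle\mathbb E[H\mid W_\tau],Q\big\rangle\le\gamma\sqrt{24Sk\tau}\le\frac{\gamma k\tau\sqrt n}{8\kappa}. \tag{4}$$

*Step III: Bounding the comparator's gain.* Let $\mathcal E$ again be the event $\|H\|\le\kappa\sqrt n$, and put

$$X=\frac kn\Big(I+\frac{H}{\kappa\sqrt n}\mathbf 1_{\mathcal E}\Big).$$

Then $X\in\mathcal K$ and $\operatorname{Tr}X=k$, so the term $I/2$ in $A_t$ cancels from the regret. On $\mathcal E$, we have $\operatorname{Tr}(\Pi_tH)=-\operatorname{Tr}((I-\Pi_t)H)\ge-k\tau\kappa\sqrt n$. Together with (2), this gives

$$\langle\Pi_tH\Pi_t,X\rangle\ge\frac k{\sqrt n}\Big(\frac{n-1}{\kappa}-3\kappa k\tau\Big)\ge\frac{k\sqrt n}{2\kappa}. \tag{5}$$

*Step IV: Combining the bounds.* We always have $\|H\|,\|Z_t\|\le n$. By Lemma 5.2(c), the failure of $\mathcal E$ and the indicator in $B_t$ together cost at most $4kne^{-n}$ per round, before scaling by $1/(2\kappa\sqrt n)$. Since $\gamma\sqrt n\ge1$ and $n\ge800$, this is at most $\gamma k\sqrt n/(8\kappa)$.

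By (4) and (5), the comparator's expected lead in each window is therefore at least

$$\frac1{2\kappa\sqrt n}\cdot\frac{\gamma k\tau\sqrt n}{\kappa}\Big(\frac12-\frac18-\frac18\Big)=\frac{\gamma k\tau}{8\kappa^2}.$$

Hence $\mathbb E\,\mathrm{Reg}_T\ge\gamma kT/(16\kappa^2)=\Omega(kT/\sqrt m)$. ∎

## 6 Proofs of the upper bounds

### 6.1 Proof of Theorem 4.3(a)

Fix a rank-$k$ projector $P$, and define the potential

$$\Psi(X)=\|X-P\|_F^2+\frac2m\operatorname{Tr}X .$$

*Step I: Shrinkage does not increase the potential.* The matrix $X_{t+1}$ is the Frobenius projection of $Y_t-\lambda_tI$ onto $\{X:0\preceq X\preceq I\}$. Hence $\langle Y_t-\lambda_tI-X_{t+1},\,P-X_{t+1}\rangle\le0$, which implies

$$\|X_{t+1}-P\|_F^2\le\|Y_t-P\|_F^2+2\lambda_t(k-\operatorname{Tr}X_{t+1}).$$

No eigenvalue increases from $Y_t$ to $X_{t+1}$. If $\lambda_t>y_{km+1}$, then $\operatorname{Tr}X_{t+1}=k$ by minimality of $\lambda_t$. If $\lambda_t=y_{km+1}$, then each of the top $km$ eigenvalues drops by at least $\lambda_t$. In both cases,

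$$\lambda_t(k-\operatorname{Tr}X_{t+1})\le\frac1m(\operatorname{Tr}Y_t-\operatorname{Tr}X_{t+1}).$$

Thus $\Psi(X_{t+1})\le\Psi(Y_t)$.

*Step II: Telescoping.* Since $\|A_t\|_F^2\le\operatorname{Tr}A_t\le r$,

$$\Psi(Y_t)\le\Psi(X_t)-2\eta\langle A_t,P-X_t\rangle+\eta^2r+\frac{2\eta r}{m}.$$

Summing over $t$ and using $\Psi(X_1)=k$,

$$\sum_t\langle A_t,P-X_t\rangle\le\frac k{2\eta}+\frac{\eta rT}2+\frac{rT}m=\sqrt{krT}+\frac{rT}{m}.$$

This holds for every realized sequence and every $P$. The coins used to play $X_t$ are independent of $(X_t,A_t)$, so $\mathbb E\langle A_t,P_t\rangle\ge\mathbb E\langle A_t,X_t\rangle$.

*Step III: Rounding.* Before storing $U$, multiply it by $1-\delta$ and round it to a grid, with Frobenius error at most $\delta$. This preserves $\|U\|\le1$ and $\|U\|_F^2\le k$, so the stored matrix stays in $\mathcal K$. The potential changes by at most $\delta\cdot\mathrm{poly}(n)$, uniformly in $P$. For a suitable $\delta=1/\mathrm{poly}(nT)$, this is at most $2\eta/T$, which adds at most $1$ to the regret. ∎

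### 6.2 Proof of Theorem 4.3(b)

We use the following standard reduction; compare [19, Lemma 4.1] and [20].

**Lemma 6.1 (Disposable copies).** *Suppose a learner has expected regret at most $\rho$ on every fixed sequence of $N$ gains from $\mathcal A_r$. In each epoch of $N$ rounds, run $N$ independent copies and follow copy $t$ in round $t$. Then $\mathbb E\,\mathrm{Reg}_T\le\lceil T/N\rceil\rho$ against every adaptive adversary with gains in $\mathcal A_r$.*

*Proof.* Let $\bar P_t(A_1,\dots,A_{t-1})$ be the learner's mean play on a fixed sequence. Nothing about copy $t$ is revealed before $A_t$ is chosen, so its coins are independent of $A_1,\dots,A_t$. Hence $\mathbb E\langle A_t,P_t\rangle=\mathbb E\langle A_t,\bar P_t\rangle$.

The mean plays have regret at most $\rho$ on every sequence, and in particular on the realized one. Finally, regret is subadditive over epochs, and the last epoch can be padded with zero gains. ∎

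Part (b) follows from Lemmas 3.1 and 6.1 with $N=m$.

### 6.3 Proof of Theorem 4.3(c)

The key fact is that one step of the power method, using only past gains, is almost as good as its starting subspace. For a matrix $L$ with $k$ columns, define

$$\psi(L):=L(I+L^\top L)^{-1}L^\top=I-(I+LL^\top)^{-1}.$$

Every projector whose range contains that of $L$ dominates $\psi(L)$.

**Lemma 6.2 (Power step).** *Let $V$ have $k$ orthonormal columns, let $0\preceq A_s\preceq2I$, and put $L_s=\sum_{i<s}A_iV$. Then*

$$\sum_{s=1}^m\big\langle A_s,\,VV^\top-\psi(L_s)\big\rangle\le2k+9k\log(1+m).$$

*Proof.* Put $G_s=A_sV$, $a_s=V^\top A_sV$, $N_s=\sum_{i<s}a_i$ and $U_s=L_s(I+L_s^\top L_s)^{-1/2}$. Then $\psi(L_s)=U_sU_s^\top$. Expanding $\operatorname{Tr}\big((V-U_s)^\top A_s(V-U_s)\big)\ge0$ gives

$$\langle A_s,VV^\top-\psi(L_s)\rangle\le2\big(\operatorname{Tr}a_s-\langle U_s,G_s\rangle\big). \tag{6}$$

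Let $F(L)=\operatorname{Tr}(I+L^\top L)^{1/2}$. By concavity of $X\mapsto\operatorname{Tr}X^{1/2}$,

$$F(L_{s+1})\le F(L_s)+\langle U_s,G_s\rangle+e_s,\qquad e_s:=\tfrac12\operatorname{Tr}\big[(I+L_s^\top L_s)^{-1/2}G_s^\top G_s\big].$$

We have $F(L_1)=k$ and $F(L_{m+1})\ge\langle V,L_{m+1}\rangle=\sum_s\operatorname{Tr}a_s$. So the sum of (6) over $s$ is at most $2k+2\sum_se_s$.

To bound $e_s$, note that $G_s^\top G_s\preceq2a_s$ and $L_s^\top L_s\succeq L_s^\top VV^\top L_s=N_s^2$. Operator monotonicity of the square root and $a_s\preceq 2I$ give

$$(I+L_s^\top L_s)^{1/2}\succeq(I+N_s^2)^{1/2}\succeq\frac{2I+N_s}{\sqrt5}\succeq\frac{2I+N_{s+1}}{2\sqrt5}.$$

By concavity of $\log\det$,

$$e_s\le2\sqrt5\,\operatorname{Tr}\big[(2I+N_{s+1})^{-1}a_s\big]\le2\sqrt5\,\log\frac{\det(2I+N_{s+1})}{\det(2I+N_s)}.$$

These terms sum to at most $2\sqrt5\,k\log(1+m)$, and $4\sqrt5<9$. ∎

By Lemma 6.1, it suffices to show that one copy has expected regret $O(km^2\log(2rm))$ on a fixed sequence $A_1,\dots,A_N$. Write

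$$\bar A=\sum_tA_t,\qquad\tilde A_t=\Phi A_t\Phi^\top,\qquad D=\Phi^\top\Phi-I,\qquad\delta=m^{-4}.$$

*Step I: The sketch is accurate.* By 4-wise independence, $\mathbb E(x^\top Dy)^2\le2\|x\|^2\|y\|^2/d$ for all $x,y$, as in [21]. Summing over pairs of columns of $\bar A^{1/2}$,

$$\mathbb E\|\bar A^{1/2}D\bar A^{1/2}\|_F^2\le2(rN)^2/d=\delta^2/m .$$

So $\|\bar A^{1/2}D\bar A^{1/2}\|\le\delta$ except with probability $1/m$. The exceptional event adds at most $kN/m=km^2$ to the expected regret. Fix $\Phi$ outside it.

If $0\preceq B\preceq\bar A$, then $B^{1/2}$ is a contraction times $\bar A^{1/2}$. Hence

$$\|B^{1/2}DB'^{1/2}\|\le\delta\qquad\text{for all }0\preceq B,B'\preceq\bar A. \tag{7}$$

The nonzero eigenvalues of $\Phi B\Phi^\top$ are those of $B+B^{1/2}DB^{1/2}$. It follows that $\|\tilde A_t\|\le2$, so the clipping in Algorithm 3 has no effect. It also follows that the best fixed projector for $(\tilde A_t)$ earns at least the optimum for $(A_t)$, minus $k\delta$.

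*Step II: Regret in the sketch space.* Given $\Phi$, the gains fed to $\mathcal O$ form a fixed sequence. By Lemma 3.1, the plays $VV^\top$ have expected regret $O\big(km^2\sqrt{\log(2rm)}\big)$ on $(\tilde A_t)$.

Let $R_t$ be the register in round $t$. Then $\Phi R_t=\sum_i\tilde A_iV$, where the sum runs over the earlier rounds of the block. Apply Lemma 6.2 to each of the $m^2$ blocks. It shows that the matrices $\psi(\Phi R_t)$ have expected regret $O(km^2\log(2rm))$ on $(\tilde A_t)$.

*Step III: Returning to $\mathbb R^n$.* Let $B$ be the sum of the earlier gains in the block. Then $R_t=B^{1/2}Y$ with $Y=B^{1/2}\Phi^\top V$. By (7), $\|Y\|^2\le2m$, and so $\|R_t\|\le\sqrt2\,m$. Put $L=\Phi R_t$, $\Gamma=A_t^{1/2}R_t$ and $\tilde\Gamma=A_t^{1/2}\Phi^\top L$. Again by (7),

$$\|L^\top L-R_t^\top R_t\|\le2m\delta,\qquad\|\tilde\Gamma-\Gamma\|\le\sqrt{2m}\,\delta .$$

The two gains to be compared are

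$$\langle A_t,\psi(R_t)\rangle=\operatorname{Tr}\big[\Gamma(I+R_t^\top R_t)^{-1}\Gamma^\top\big],\qquad
\langle\tilde A_t,\psi(L)\rangle=\operatorname{Tr}\big[\tilde\Gamma(I+L^\top L)^{-1}\tilde\Gamma^\top\big].$$

Inversion is 1-Lipschitz in spectral norm on matrices $\succeq I$. So these gains differ by $O(km^3\delta)=O(k/m)$, which totals $O(km^2)$ over the epoch. Since $P_t\succeq\psi(R_t)$, the regret bound follows.

*Step IV: Memory and rounding.* Apart from its register, a copy stores the $O(\log(nd))$-bit seed of $\Phi$, the current block sum, the basis $V$ and the state of $\mathcal O$. This takes $(rm)^{O(1)}$ numbers for all copies together, as $k\le r$. At most $m$ registers are stored.

Because $\|\Phi\|\le\sqrt n$, the entries of the block sum, of $V$ and of $R$ are polynomially bounded. Round them with inverse-polynomial error. Given $\Phi$, the rounded and clipped block sums still form a fixed sequence, so Lemma 3.1 still applies. Errors in $R$ accumulate additively, and $\|\psi(R)-\psi(R')\|\le\|RR^\top-R'R'^\top\|$. Thus $O(\log(2nm))$ bits per entry change the regret bound for an epoch by at most $1$. ∎

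## 7 Related work

**Online PCA.** Warmuth and Kuzmin [1] introduced the problem, and Nie, Kotłowski and Warmuth [2] determined its minimax regret. Hazan, Kale and Warmuth [3] asked for faster updates. The methods of [4, 5] avoid full eigendecompositions, but keep the cumulative gain matrix. Our adversary is of the kind allowed in [5].

Garber [6] analyzed linear-memory gradient ascent in a partly stochastic model and asked about the fully adversarial case. Oja's algorithm with a fixed step size can have linear regret even on oblivious rank-one sequences [7]. The algorithm of [8] attains nearly optimal regret with linear memory against oblivious adversaries. Given such an algorithm, Theorem 4.3(b) is a routine consequence, apart from the bit count. The main new results here are Theorems 4.1 and 4.2, and parts (a) and (c) of Theorem 4.3. We know of no earlier superlinear memory lower bound for regret in online PCA.

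**Sketching.** Algorithm 1 combines projected gradient ascent [2] with Liberty's shrinkage [9]. A hard cap on the rank of the iterates was proposed for stochastic PCA in [10]. Lemma 6.2 is related to the logarithmic regret of following the leader on curved sets [22].

Woodruff [11] proved an $\Omega(nk/\varepsilon)$ space bound for returning a good subspace at the *end* of a fixed stream. Such bounds do not transfer to regret, since Lemma 3.1 achieves vanishing average regret on fixed streams with far less memory.

**Memory-bounded learning.** For prediction with $n$ experts, a line of work [12, 13, 14] shows that sublinear regret takes polylogarithmic memory against oblivious adversaries, and about $\sqrt n$ against adaptive ones. The idea of penalizing what the learner has just played appears in [13, 14]. Those bounds cannot exceed $\widetilde O(n)$, which is the size of one PCA play. Forcing nearly orthogonal outputs, so that each carries new information, is also the mechanism in [15].

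Strong data-processing inequalities were applied to memory-bounded estimation in [18]. We need the interactive form [16, 17], because the state at the start of a window may be an arbitrary function of $H$.

| Reference | Adversary | Gains | Memory for regret $\varepsilon\ell T$ |
|---|---|---|---|
| [1, 2] | adaptive | any $r$ | $O(n^2)$ reals |
| [8] | oblivious | dense | linear in $n$ |
| This work | adaptive | $r\le k$ | $\widetilde\Theta(\min\{nk/\varepsilon,n^2\})$ bits |
| This work | adaptive | $r\ge k$, $n\ge\mathrm{poly}(r/\varepsilon)$ | $\widetilde\Theta(nk/\varepsilon)$ bits |
| This work | adaptive | dense | $\widetilde\Theta(\min\{nk/\varepsilon^2,n^2\})$ bits |

*Table 1: Memory bounds for online PCA. Only the last three rows include lower bounds.*

## 8 Conclusion

An adaptive adversary raises the memory cost of online PCA by a factor of $1/\varepsilon$ for rank-one gains and $1/\varepsilon^2$ for dense gains, until the cost reaches that of a full matrix. Both factors are tight up to logarithms.

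We have not located the transition between the two rates. The polynomial in Theorem 4.3(c) is large, and our bounds do not match for every $r$ between that regime and the dense one. It is also open whether the condition $T\ge m^3$ in that result can be relaxed to $T\ge m^2$.

## A Supporting lemmata

### A.1 Proof of Lemma 5.2

(a) Independence of the coordinates gives $\mathrm I(h;W)\ge\sum_i\mathrm I(h_i;W)$. Pinsker's inequality gives $\mathrm I(h_i;W)\ge\frac12\mathbb E(\mathbb E[h_i\mid W])^2$.

(b) Fix $Q$. Let $h$ be a uniform sign vector, and let $g$ be an independent standard Gaussian vector. Then

$$\mathbb E\,e^{h^\top Qh/4}=\mathbb E\,e^{g^\top Q^{1/2}h/\sqrt2}\le\mathbb E\,e^{g^\top Qg/4}=\det(I-Q/2)^{-1/2}\le e^{q/2}.$$

So $\log\mathbb E\,e^{\langle HH^\top,Q\rangle/4}\le Kq/2$ when $H$ and $W$ are independent. The Donsker–Varadhan inequality then gives $\frac14\mathbb E\langle HH^\top,Q\rangle\le\mathrm I(H;W)+Kq/2$ under their joint law.

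(c) Take $\frac14$-nets of the two unit spheres, each of size at most $9^n$. Then $\|Z\|\le2\max u^\top Zv$ over p[airs of net points. In both cases, $u^\top Zv$ is a sum of independent signs whose squared coefficients total at most $2$. By Hoeffding's inequality, the probability in question is at most $81^ne^{-25n/4}\le e^{-n}$. ∎

### A.2 Proof of Lemma 5.3

*Step I: Two estimates for one coordinate.* Let $y$ be a $\gamma$-copy of a single sign $x$.

First, suppose that $x$ is uniform and $U\to x\to y$ is a Markov chain. Bounding relative entropy by $\chi^2$ and using Lemma 5.2(a),

$$\mathrm I(y;U)\le\mathbb E(\mathbb E[y\mid U])^2=\gamma^2\,\mathbb E(\mathbb E[x\mid U])^2\le2\gamma^2\,\mathrm I(x;U). \tag{8}$$

Second, let $x$ have any law, and let $x\to y\to M$ be a Markov chain. Write the law of $M$ given $y$ as $q+y\Delta$, where $|\Delta|\le q$. Its law given $x$ is then $q+\gamma x\Delta$. Comparing with the reference law $q$ gives $\mathrm I(x;M)\le\gamma^2\sum\Delta^2/q$, where the sum runs over the values of $M$.

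By Bayes' rule, $\mathbb E[y\mid M,x]-\gamma x=(1-\gamma^2)\Delta/(q+\gamma x\Delta)$. Pinsker's inequality therefore gives

$$\mathrm I(y;M\mid x)\ge\frac{(1-\gamma^2)^2}{2(1+\gamma)}\sum\frac{\Delta^2}{q}\ge\frac3{16}\sum\frac{\Delta^2}q .$$

Hence

$$\mathrm I(x;M)\le6\gamma^2\,\mathrm I(y;M\mid x). \tag{9}$$

*Step II: Splitting the information.* Put $U_i=(W,h_{<i},z_{>i})$. By the chain rule,

$$\mathrm I(h;M\mid W)\le\sum_i\mathrm I(h_i;M,z_{>i}\mid W,h_{<i})=D+\sum_i\mathrm I(h_i;M\mid U_i),$$

where $D:=\sum_i\mathrm I(h_i;z_{>i}\mid W,h_{<i})$.

*Step III: Bounding $D$.* The flip in coordinate $i$ is independent of $(U_i,h_i)$. Therefore

$$D\overset{(i)}{=}\sum_j\mathrm I(z_j;h_{<j}\mid W,z_{>j})\le\sum_j\mathrm I(z_j;U_j)\overset{(ii)}{\le}2\gamma^2\sum_j\mathrm I(h_j;U_j)\overset{(iii)}{=}2\gamma^2\big(\mathrm I(h;W)+D\big).$$

Here $(i)$ is Csiszár's sum identity: both sides equal $\sum_{i<j}\mathrm I(h_i;z_j\mid W,h_{<i},z_{>j})$. Step $(ii)$ is (8), and $(iii)$ uses the chain rule and the independence of the coordinates of $h$. Since $2\gamma^2\le1/2$, we obtain $D\le4\gamma^2\,\mathrm I(h;W)$.

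*Step IV: Bounding the remaining sum.* Given $U_i$, the message $M$ is a function of $z_i$ and of the flips in the earlier coordinates. So $h_i\to z_i\to M$ is conditionally a Markov chain, and

$$\sum_i\mathrm I(h_i;M\mid U_i)\overset{(i)}{\le}6\gamma^2\sum_i\mathrm I(z_i;M\mid U_i,h_i)\overset{(ii)}{\le}6\gamma^2\sum_i\mathrm I(z_i;M\mid W,h,z_{>i})=6\gamma^2\,\mathrm I(z;M\mid W,h).$$

Here $(i)$ is (9), and $(ii)$ holds because $z_i$ is independent of $h_{>i}$ given $(U_i,h_i)$. The last expression is at most $6\gamma^2S$. Adding the bound on $D$ proves the lemma. ∎

## B The oblivious learner (Lemma 3.1)

We use the multivariate Golden–Thompson inequality [23, Corollary 3.3], in the limit of the spectral norm. Let $\theta$ have density $\frac\pi2(\cosh\pi\theta+1)^{-1}$ on $\mathbb R$. For Hermitian $H_1,\dots,H_N$, the inequality states that

$$\lambda_{\max}\Big(\sum_tH_t\Big)\le\mathbb E_\theta\log\big\|e^{(1+\mathrm i\theta)H_N}\cdots e^{(1+\mathrm i\theta)H_1}\big\|. \tag{10}$$

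We may assume $N\ge\log(2dN)$, since the regret never exceeds $kN$. Set $\eta=\sqrt{\log(2dN)/N}\le1$ and $\sigma^2=1/(dN)$.

We first describe the learner in exact arithmetic. It draws $\theta$ once, and starts from any $d\times k$ matrix $V_0$ with orthonormal columns. In round $t$, it plays $\operatorname{Re}(V_{t-1}V_{t-1}^*)\in\mathcal K$ and updates

$$Y_t=V_{t-1}+\sigma G_t,\qquad V_t=\operatorname{polar}(E_tY_t),\qquad E_t=e^{(1+\mathrm i\theta)\eta A_t/2}.$$

Here $G_t$ has independent standard complex Gaussian entries, and $\operatorname{polar}(B)=B(B^*B)^{-1/2}$.

For a $d\times k$ matrix $B$, write $v(B)=\log\det(B^*B)$. By the Cauchy–Binet formula, $\zeta\mapsto v(B+\zeta B')$ is the logarithm of a sum of squared moduli of polynomials, so it is subharmonic. For a uniform phase $\varphi$, it follows that

$$\mathbb E_\varphi\,v(B+e^{\mathrm i\varphi}B')\ge\max\{v(B),v(B')\}. \tag{11}$$

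The bound by $v(B')$ uses that $v$ is unchanged by an overall phase. We apply (11) to the noise, since $e^{\mathrm i\varphi}G_t$ has the same law as $G_t$.

*Step I: Bounding the potential from above.* Let $F_t=E_N\cdots E_t$ and $F_{N+1}=I$. Then $v(F_tY_t)=v(E_tY_t)+v(F_{t+1}V_t)$. For $t<N$, inequality (11) gives $\mathbb E\,v(F_{t+1}V_t)\le\mathbb E\,v(F_{t+1}Y_{t+1})$. Also $v(V_N)=0$.

Next, $\log\det X\le\operatorname{Tr}X-k$ for $k\times k$ matrices $X\succ0$, and $E_t^*E_t=e^{\eta A_t}\preceq I+(\eta+\eta^2)A_t$. Hence

$$\mathbb E\,v(F_1Y_1)\le\sum_t\mathbb E\,v(E_tY_t)\le(\eta+\eta^2)\sum_t\mathbb E\langle A_t,P_t\rangle+e\sigma^2dkN .$$

*Step II: Bounding the potential from below.* Let $s_1,\dots,s_k$ be the top singular values of $F_1$, and let $\Omega$ hold the corresponding right singular vectors. By (11),

$$\mathbb E\,v(F_1Y_1)\ge\mathbb E\,v(\sigma F_1G_1)\ge2\,\mathbb E\log(s_1\cdots s_k)+k\log\sigma^2+\mathbb E\log|\det(\Omega^*G_1)|^2 .$$

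The last squared determinant is a product of independent Gamma variables with shapes $1,\dots,k$. Its expected logarithm is therefore at least $-k$.

Now apply (10) to the additive $k$-th compounds of $\eta A_t/2$, which act on $\wedge^k\mathbb C^d$. The product on the right becomes $\wedge^kF_1$, whose norm is $s_1\cdots s_k$. The left side becomes $\frac\eta2\max_P\sum_t\langle A_t,P\rangle$. Combining this with Step I,

$$\mathbb E\,\mathrm{Reg}_N\le\eta kN+\frac{k(\log(dN)+4)}{\eta}=O\big(k\sqrt{N\log(2dN)}\big).$$

*Step III: Rounding.* Store $\theta$ to accuracy $\delta$, truncating it if $|\theta|>1/\delta$. Truncation has probability at most $\delta$. Store each $V_t$ to Frobenius accuracy $\delta$, and use the polar factor of the stored matrix to play.

Suppose the exact and rounded learners have the same $Y_t$. Rounding $\theta$ multiplies $E_t$, and hence the polar factor, by a unitary matrix within $\delta$ of the identity. So their values of $V_t$ differ by $O(\delta\sqrt k)$ in Frobenius norm. The Gaussian laws of $Y_{t+1}$ are then within total variation distance $O(\delta\sqrt k/\sigma)$.

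We can therefore couple the two learners so that all $Y_t$ agree, except with probability $O(N\delta\sqrt k/\sigma)$. When they agree, the mean gains differ by $O(k\delta)$ in each round. A suitable $\delta=1/\mathrm{poly}(dN)$ changes the expected regret by at most $1$, and the state takes $O(dk\log(2dN))$ bits. ∎
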